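\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\NN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\tth}{\tilde\theta}
\newcommand{\cvon}{\mbox{CV}_{on}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{defn}{Definition}[section]

\title{Online Stability, Delay, and Least Squares Self-Tuning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A self-tuning controller fits a $k$-step predictor by least squares and chooses the input that makes the prediction equal to a target. For delay $k=1$, Liu \cite{Liu} recently proved that this works with an unknown input gain and with no safeguard. For $k\ge2$ the regression errors are correlated and the controller acts on an outdated estimate. We settle the problem for ARX plants with any delay, for both the {\AA}str\"om--Wittenmark and the Clarke--Gawthrop controllers, stating one step in terms of the $\cvon$ stability of Poggio, Voinea and Rosasco \cite{PVR}. Almost surely the loop is mean square bounded, the regret is $O(\log n)$, and all estimates are consistent, without excitation or coprimeness assumptions. We also find the exact regret constant in regulation. For $k\ge2$ it depends on the poles of the closed loop.
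\end{abstract}

\tableofcontents

\section{Control, Identification and Stability}

This section describes the problem and what is known about it.

\subsection{Basic Setting}

Let $z$ be the backward shift and $k\ge1$ an integer. The plant has scalar input $u_t$ and output $y_t$, related by
\begin{equation}\label{plant}
A(z)y_t=B(z)u_{t-k}+w_t,\qquad t\ge1,
\end{equation}
where $A,B$ are unknown real polynomials and $A(0)=1$. The initial values $y_t$ ($t\le0$) and $u_t$ ($t<0$) are deterministic, and finitely many are nonzero. The user chooses polynomials $P,Q$ with $P(0)=1$, and a bounded deterministic reference $(r_t)$. The aim is to keep
$$
\psi_{t+k}=P(z)y_{t+k}+Q(z)u_t
$$
close to $r_t$. We assume the following.
\begin{itemize}
\item[(A1)] $(w_t)$ is a martingale difference sequence for a filtration $(\FF_t)$, with $\E[w_{t+1}^2|\FF_t]=\sigma^2>0$. For some $\mu>2$, the moments $\E[|w_{t+1}|^\mu|\FF_t]$ are bounded by a constant.
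\item[(A2)] The polynomial $T=PB+QA$ has no zero in $|z|\le1$.
\end{itemize}
The number $b=T(0)\ne0$ is the {\em input gain}. Neither its size nor its sign is known.

\begin{ex}[Minimum variance control]
The choice $P=1$, $Q=0$ is that of {\AA}str\"om and Wittenmark \cite{AW}. Here $\psi=y$, and (A2) says that the plant has delay $k$ and is minimum phase.
\end{ex}

\begin{ex}[Generalized minimum variance control]
General $P,Q$ give the controller of Clarke and Gawthrop \cite{CG}, which includes model reference control. If $Q\neq0$, the plant need not be minimum phase. If $Q(0)\ne0$, then $B(0)$ may vanish, so the true delay may exceed $k$.
\end{ex}

Write $P=FA+z^kG$, where $F=\sum_{i<k}F_iz^i$ and $F_0=1$, and put $H=FB+Q$. Take any $p,q\ge1$ with $p>\deg G$ and $q>\deg H$. Let $d=p+q$ and
$$
\phi_t=(y_t,\dots,y_{t-p+1},u_t,\dots,u_{t-q+1})^\top .
$$
We identify $x\in\R^d$ with the pair of polynomials $(X,Y)$ such that $x^\top\phi_t=X(z)y_t+Y(z)u_t$. With $\theta=(G,H)$, equation \eqref{plant} gives
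\begin{equation}\label{pred}
\psi_{t+k}=\theta^\top\phi_t+v_t,\qquad v_t=\sum_{j=1}^kF_{k-j}w_{t+j},\qquad t\ge0 .
\end{equation}
The coefficient of $u_t$ is $H(0)=b$. The errors $v_t$ have autocovariances $\gamma_j=\sigma^2\sum_iF_iF_{i+j}$.

\subsection{The Online Algorithm}

The loss on sample $t$ is $V_t(x)=(\psi_{t+k}-x^\top\phi_t)^2$. Fix $\theta_0\in\R^d$ and a positive definite matrix $S_0$. Recursive least squares is
\begin{equation}\label{rls}
S_{t+1}=S_t+\phi_t\phi_t^\top,\qquad
\theta_{t+1}=\theta_t+S_{t+1}^{-1}\phi_t(\psi_{t+k}-\theta_t^\top\phi_t).
\end{equation}
The latest estimate available at time $t$ is $\theta_{t'}$, where $t'=\max(t-k+1,0)$. The {\em self-tuning controller} chooses $u_t$ by solving
\begin{equation}\label{ce}
\theta_{t'}^\top\phi_t=r_t .
\end{equation}
It uses one recursion, with no projection, weighting or probing signal. Solving \eqref{ce} means dividing by $b_{t'}$, where $b_t$ is the coordinate of $\theta_t$ that estimates $b$. We assume that the algorithm is defined:
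\begin{itemize}
\item[(A3)] Almost surely $b_t\neq0$ for every $t$.
\end{itemize}
This holds whenever $b_0\ne0$ and the conditional laws of the noise have no atoms (Appendix~\ref{app:ass}).

\subsection{Optimality and Consistency}

Put $e_t=\theta^\top\phi_t-r_t$, so that $\psi_{t+k}-r_t=e_t+v_t$. No input can affect $v_t$, while a user who knew $\theta$ could make $e_t=0$. The {\em regret} is therefore
$$
R_n=\sum_{t<n}e_t^2 .
$$
The loop is {\em mean square bounded} if $\sum_{t<n}(y_t^2+u_t^2)=O(n)$. It is {\em optimal} if $n^{-1}\sum_{t<n}(\psi_{t+k}-r_t)^2\to\gamma_0$. The estimates are {\em consistent} if $\theta_n\to\theta$. We write $\lambda_n$ for the least eigenvalue of $S_n$.

\begin{remark}\label{rem:conflict}
Good control works against consistency. If $r=0$, then $\theta^\top S_n\theta=\theta^\top S_0\theta+R_n$, so logarithmic regret forces $\lambda_n=O(\log n)$. The consistency condition of Lai and Wei \cite{LW}, namely $\log\tr S_n=o(\lambda_n)$, then fails.
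\end{remark}

\subsection{Stability and Self-Tuning}

The controllers of \cite{AW,CG} were formulated with an arbitrary delay, but without a proof of convergence. Goodwin, Ramadge and Caines \cite{GRC} proved optimality for stochastic gradient estimates, treating the delay by interlacing several recursions. Kumar \cite{Kumar} analyzed indirect least squares schemes for Gaussian noise, outside a null set of plants. For $k=1$, Guo and Chen \cite{GC} proved optimality of least squares, and Guo \cite{Guo} proved logarithm laws. In those two papers the gain is known or its estimate is kept away from zero. Ren and Kumar \cite{RK} studied several schemes with general delay, including direct schemes without interlacing. Lai and Ying \cite{LY} obtained logarithmic regret with general delay by adding probing inputs and an auxiliary estimator.

The closest result is due to Liu \cite{Liu}. For minimum variance control with martingale regression errors, which is the case $k=1$, Liu proves that the unmodified controller is bounded, optimal and consistent for every bounded reference. That paper also gives finer estimation rates than ours. To our knowledge, none of these three properties has been proved for \eqref{rls}--\eqref{ce} when $k\ge2$. As in \cite{Liu}, we prove a logarithmic information bound and control the gain estimate before knowing that the loop is bounded. Liu obtains the information bound from the least squares energy identity. For $k\ge2$ that identity contains correlation terms of either sign and of the same order as its main term, and we take another route.

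One step of the route has a counterpart in learning theory. Poggio, Voinea and Rosasco \cite{PVR} call an online algorithm $\cvon$ stable if an update lowers the loss on the current sample only slightly. They observe that this decrease bounds the squared step, and so can replace a growth condition on the gradients in a Robbins--Siegmund argument \cite{RS}. No growth condition is available for \eqref{ce}, because $b_t$ can be arbitrarily small. However, $\cvon$ stability turns out to hold on most time windows. On such a window the delay is harmless and the feedback is almost constant. We show that this feedback is usually at distance at least of order $t^{-1/2}$ from the ideal one, and that these small errors identify the plant.

\section{Stability and Least Squares with Delay}

We use a pathwise form of the definition in \cite{PVR}, which is stated there for conditional expectations.

\begin{defn}
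Let $\beta_t=V_t(\theta_t)-V_t(\theta_{t+1})$. The algorithm is $\cvon$ stable with rate $\beta$ on a set $J$ of times if $0\le\beta_t\le\beta$ for all $t\in J$.
\end{defn}

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $k\ge1$ be arbitrary. Almost surely,
\begin{itemize}
\item the loop is mean square bounded and optimal;
\item $R_n=O(\log n)$ and $\sum_{t<n}\beta_t=O(\log n)$;
\item $\liminf_n\lambda_n/\log n>0$, and $|\theta_n-\theta|^2=O((\log n)^{\tau-1})$ for every $\tau\in(2/\mu,1)$.
\end{itemize}
\end{theorem}

The proof occupies Sections \ref{sec:prel}--\ref{sec:conv}. The exact size of the regret is found in Section \ref{sec:log}.

\subsection{Setting and Preliminary Facts}\label{sec:prel}

Fix $\tau\in(2/\mu,1)$. We discard countably many null sets and argue on one sample path. The letter $C$ denotes a finite positive constant which may depend on the path, but not on time indices or on the vector $x$. The Euclidean norm of a vector, or of the coefficients of a power series, is $|\cdot|$. By compactness, polynomials of bounded degree satisfy
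\begin{equation}\label{prod}
|X||Y|/C\le|XY|\le C|X||Y| .
\end{equation}
The standard martingale laws (M1) and (M2) are stated in Appendix \ref{app:mart}.

\subsubsection{The Energy Bound}

Write $\nor x_t^2=x^\top S_t^{-1}x$ and $\tth_t=\theta_t-\theta$, and define
$$
h_t=\nor{\phi_t}_{t+1}^2,\qquad a_t=-\tth_t^\top\phi_t,\qquad U_t=\tth_t^\top S_t\tth_t,\qquad \rho_t=1+\log\frac{\det S_t}{\det S_0}.
$$
By \eqref{ce}, $e_t=-\tth_{t'}^\top\phi_t$. The rank one update formulas give $1-h_t=\det S_t/\det S_{t+1}$, hence $\sum_{t<n}h_t\le\rho_n$. They also give
\begin{equation}\label{rank1}
S_t\succeq(1-h_t)S_{t+1},\qquad
S_t^{-1}-S_{t+1}^{-1}=\frac{S_{t+1}^{-1}\phi_t\phi_t^\top S_{t+1}^{-1}}{1-h_t},
\end{equation}
and, for $x\in\R^d$, $\omega\in\R$ and $m=\phi_t^\top S_t^{-1}x$,
\begin{equation}\label{energy}
\nor{x+\omega\phi_t}_{t+1}^2=\nor x_t^2-(1-h_t)m^2+2(1-h_t)m\omega+h_t\omega^2 .
\end{equation}
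The next lemma is the standard estimate of \cite{LW,Guo}, applied to each lag of the noise. Put
$$
\alpha_t=(1-h_t)a_t^2+h_t\Big(1+\sum_{j=1}^kw_{t+j}^2\Big).
$$

\begin{lemma}\label{lem:energy}
For all $n$, $\;U_n+\sum_{t<n}\alpha_t\le C\rho_n$.
\end{lemma}
\begin{proof}
Let $M_n^j=\sum_{t<n}\phi_tw_{t+j}$. From \eqref{pred} and \eqref{rls},
\begin{equation}\label{normal}
S_n\tth_n=S_0\tth_0+\sum_{j=1}^kF_{k-j}M_n^j .
\end{equation}
The numbers $h_t$ and $m_t^j=\phi_t^\top S_t^{-1}M_t^j$ are $\FF_{t+j-1}$-measurable. By (M2), $\sum_{t<n}h_tw_{t+j}^2\le C\rho_n$. Sum \eqref{energy} with $x=M_t^j$ and $\omega=w_{t+j}$, and apply (M1) to the cross terms. This gives
$$
\nor{M_n^j}_n^2+\sum_{t<n}(1-h_t)(m_t^j)^2\le C\rho_n .
$$
Taking $\omega=0$ gives the same bound for the constant vector $S_0\tth_0$. Now combine these bounds using \eqref{normal}.
\end{proof}

\subsubsection{The Closed Loop}

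For $x=(X,Y)$ and $\hat x=(\hat X,\hat Y)$ define the polynomials
$$
x\wedge\hat x=X\hat Y-Y\hat X,\qquad \Delta_x=z^kBX+AY .
$$
Note that $\Delta_\theta=T$. Define $w_t$ for $t\le0$ by \eqref{plant}. Expanding the left side below and using \eqref{plant}, we get, for fixed $x,\hat x$ and any input,
\begin{equation}\label{key}
\Delta_{\hat x}(z)\,x^\top\phi_t-\Delta_x(z)\,\hat x^\top\phi_t=(x\wedge\hat x)(z)\,w_t .
\end{equation}
Take $\hat x=\theta$, recall that $\theta^\top\phi_t=r_t+e_t$ for $t\geq 0$, and invert $T$ by (A2). We obtain
\begin{equation}\label{decomp}
\phi_t=\phi_t^w+\phi_t^r+\sum_{j=0}^tK_je_{t-j}.
\end{equation}
The three terms are as follows.
\begin{itemize}
\item $x^\top\phi_t^w$ is the filter $f_x=(x\wedge\theta)/T$ applied to $w_1,\dots,w_t$.
\item $\phi_t^r$ is deterministic and bounded. It comes from $r$ and the initial values, and decays exponentially if $r=0$.
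\item The vectors $K_j$ decay exponentially, and $K_0=\iota/b$, where $\iota$ is the coordinate vector of $u_t$.
\end{itemize}
By (A1), $\sum_{t\le n}w_t^2=O(n)$ and $w_t^2=O(t^{\tau})$. The coefficients of $1/T$ decay exponentially, so there are numbers $\omega_t$ with
\begin{equation}\label{omega}
|x^\top\phi_t^w|\le|x\wedge\theta|\,\omega_t,\qquad \sum_{t<n}\omega_t^2\le Cn,\qquad\omega_t^2\le C(t+1)^\tau .
\end{equation}
In particular,
\begin{equation}\label{trace}
\tr S_n\le C(1+n+R_n).
\end{equation}
Define matrices $\Gamma_j$ by $x^\top\Gamma_j\hat x=\sigma^2\langle f_x,z^jf_{\hat x}\rangle$, with the inner product of coefficient sequences, and put $\Gamma=\Gamma_0$. Then $x^\top\Gamma x$ lies between two positive multiples of $|x\wedge\theta|^2$. Finally, define $c\in\R^d$ by
$$
c^\top x=(x\wedge\theta)(0)=bX(0)-G(0)Y(0),
$$
and put $\pi_t=\nor c_t^2$. We have $c\neq0$, $\Gamma\ne0$ and $c^\top\theta=0$.

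\subsubsection{Rich Cells}

Fix $\ell$ such that every $\Delta_x$ and $x\wedge\hat x$ has degree at most $\ell-k$. Given $L>2\ell$, a {\em cell} is a set of times $J=[s,s+L)$, where $s$ is a positive multiple of $L$. The cell is {\em rich} if, for all polynomials $W,W'$ of degree at most $\ell$,
\begin{equation}\label{rich}
\sum_{t=s+2\ell}^{s+L-1}\big(W(z)w_t+W'(z)r_t\big)^2\ge|W|^2 .
\end{equation}
Every time $i$ that enters this sum satisfies $i\ge s+k$, and so $[i',i]\subset J$.

\begin{lemma}\label{lem:rich}
There is a deterministic $L$ such that, almost surely, the cells that are not rich have upper density at most $1/20$.
\end{lemma}
\begin{proof}
Let $m=L-2\ell$. For $0\le i\le\ell$, let $\mathbf w_i,\mathbf r_i\in\R^m$ have entries $w_{t-i}$ and $r_{t-i}$, with $t$ as in \eqref{rich}. Let $\Pi$ be the orthogonal projection on the span of the $\mathbf r_i$. It is deterministic, so $\E[|\Pi\mathbf w_i|^2|\FF_s]\le(\ell+1)\sigma^2$.

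The quantity $\langle\mathbf w_i,\mathbf w_j\rangle-m\sigma^21_{i=j}$ is a sum of $m$ martingale differences with bounded moments of order $\min(\mu/2,2)>1$, given $\FF_s$. By Burkholder's inequality it is $o(m)$ in conditional mean, uniformly in $s$. So for large $L$, the Gram matrix of the vectors $(I-\Pi)\mathbf w_i$ dominates the identity with conditional probability at least $19/20$. This event implies \eqref{rich} and is $\FF_{s+L}$-measurable. Apply (M1) to the centered indicators of these events.
\end{proof}

We fix this $L$ from now on.

\subsection{Stability of Least Squares}

The residual on sample $t$ is $a_t+v_t$ before the update and $(1-h_t)(a_t+v_t)$ after it. Hence
$$
\beta_t=h_t(2-h_t)(a_t+v_t)^2\ge(\theta_{t+1}-\theta_t)^\top S_{t+1}(\theta_{t+1}-\theta_t).
$$
This is the least squares form of the observation in \cite{PVR}. It implies
\begin{equation}\label{step}
|x^\top(\theta_{t+1}-\theta_t)|^2\le\beta_t\nor x_{t+1}^2\qquad\text{for all }x .
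\end{equation}

\begin{lemma}\label{lem:stab}
Suppose that $s\le j\le t<s+L$ and $h_i\le1/2$ for $i\in[s,t]$. Then $\beta_i\le C\alpha_i$ on $[s,t]$, and
\begin{equation}\label{freeze}
\big((\theta_j-\theta_s)^\top\phi_t\big)^2\le Ch_t\sum_{i=s}^{j-1}\beta_i .
\end{equation}
In particular, if $h_i\le1/2$ on $[t',t]$, then
\begin{equation}\label{delay}
(e_t-a_t)^2\le Ch_t\sum_{i=t'}^t\alpha_i,\qquad e_t^2\le C\sum_{i=t'}^t\alpha_i .
\end{equation}
\end{lemma}
\begin{proof}
We have $\beta_i\le4h_ia_i^2+4h_iv_i^2\le C\alpha_i$, because $h_i\le1-h_i$. By \eqref{rank1}, $\nor{\phi_t}_{i+1}^2\le2^Lh_t$ for $i\in[s,t]$, so \eqref{step} gives \eqref{freeze}. For \eqref{delay}, use $e_t-a_t=(\theta_t-\theta_{t'})^\top\phi_t$ and $a_t^2\le2\alpha_t$.
\end{proof}

Call a cell $J=[s,s+L)$ {\em $M$-quiet} if $\sum_{t\in J}\alpha_t\le M/s$. If $s\ge2M$, the algorithm is $\cvon$ stable with rate $CM/s$ on such a cell. Give each cell the {\em weight} $1/s$. By Lemma \ref{lem:energy}, the cells in $[0,n)$ that are not $M$-quiet have total weight at most $C\rho_n/M$.

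A first consequence of Lemma \ref{lem:stab} is that the noise excites every direction with $x\wedge\theta\neq0$, whether or not the loop is bounded.

\begin{lemma}\label{lem:noise}
For all $x$, $t\ge0$ and $n\ge2$,
$$
(t+1)|x\wedge\theta|^2\le C\rho_t\,x^\top S_tx,\qquad
\nor{\phi_t^w}_{t'}^2\le C\rho_t(t+1)^{\tau-1},
$$
$$
\pi_t\le\frac{C\rho_t}{t+1},\qquad\sum_{t\le n}\pi_t\le C(\rho_n+\log n).
$$
\end{lemma}
\begin{proof}
We claim that on each rich cell $J$,
$$
|x\wedge\theta|^2\le C\sum_{i\in J}(x^\top\phi_i)^2+C|x|^2\sum_{i\in J}\alpha_i .
$$
If some $h_i>1/2$ in $J$, then $\alpha_i>1/2$ and the claim is trivial. Otherwise, \eqref{key} gives
\begin{equation}\label{keytheta}
(x\wedge\theta)(z)w_i+\Delta_x(z)r_i=T(z)x^\top\phi_i-\Delta_x(z)e_i ,
\end{equation}
and the claim follows from \eqref{rich} and \eqref{delay}.

For large $t$, the interval $[t/2,t)$ contains at least $t/(4L)$ rich cells. Sum over them and use $|x|^2\le Cx^\top S_tx$. After enlarging $C$ to cover small $t$, we get
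$$
(t+1)|x\wedge\theta|^2\le C\Big(1+\sum_{t/2\le i<t}\alpha_i\Big)x^\top S_tx .
$$
With Lemma \ref{lem:energy} this is the first bound. The next two follow from $\nor y_t^2=\sup_x(x^\top y)^2/x^\top S_tx$, from \eqref{omega}, and from $|c^\top x|\le|x\wedge\theta|$. The display also gives $\pi_t\le C(1+\sum_{t/2\le i<t}\alpha_i)/(t+1)$. On summing over $t\le n$, each $\alpha_i$ with $i<n$ receives a bounded coefficient. This proves the last bound.
\end{proof}

\subsection{Bounds at Tame Times}

Let $\phi_t^-=\phi_t-e_t\iota/b$. This is the regressor that would result from using the ideal input at time $t$, since $\theta^\top\phi_t^-=r_t$. Call a set $\NN$ of integers {\em tame} if, for some $C$,
\begin{equation}\label{tame}
e_t^2\le C\rho_n\big(1+\nor{\phi_t^-}_{t'}^2\big)\qquad\text{for all }n\in\NN\text{ and }t<n .
\end{equation}
We will see that the times at which the gain is badly estimated form a tame set. In this subsection and the next, $\NN$ is an infinite tame set and $n\in\NN$ is large. Constants may depend on $\NN$, but the discarded null sets do not.

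\begin{lemma}\label{lem:polylog}
There is a deterministic $\nu\ge1$ such that $R_n\le C(\log n)^\nu$ and $\rho_n\le C\log n$.
\end{lemma}
\begin{proof}
Let $E_t=1+\max_{i<t}e_i^2$, with $E_0=1$. By \eqref{decomp} and Lemma \ref{lem:noise}, $\nor{\phi_t^-}_{t'}^2\le C(\rho_n+E_t)$ for $t<n$. So \eqref{tame} gives $E_{t+1}\le\Lambda E_t$, with $\Lambda=C\rho_n^2\ge2$.

Put $m=2d+2$, and suppose that $E_n>\Lambda^{2km}$. Then $E_t$ increases to a value above $\sqrt{E_n}$ at least $km$ times. Keeping every $k$th such time, we find $t_1<\dots<t_m<n$ with
$$
e_{t_j}^2\ge\sqrt{E_n}/2,\qquad t_j+1\le t_{j+1}' .
$$
Let $\chi_j=\phi_{t_j}-\phi_{t_j}^w$ and $Z_j=I+\sum_{i<j}\chi_i\chi_i^\top$. By \eqref{decomp}, $|\chi_j|^2\le CE_n$. By Lemma \ref{lem:noise}, $\phi_t^w\phi_t^{w\top}\preceq C\rho_nS_{t'}$ for $t<n$. Hence $\chi_i\chi_i^\top\preceq C\rho_nS_{t_i+1}$, and $Z_j\preceq C\rho_nS_{t_j'}$. It follows that
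$$
\tfrac12\sqrt{E_n}\le U_{t_j'}\nor{\phi_{t_j}}_{t_j'}^2
\le C\rho_n\big(\rho_n+\nor{\chi_j}_{t_j'}^2\big)
\le C\rho_n^2\big(1+\chi_j^\top Z_j^{-1}\chi_j\big)
=C\rho_n^2\frac{\det Z_{j+1}}{\det Z_j}.
$$
Multiplying over $j\le m$ gives $E_n^{d+1}\le C\rho_n^{2m}\det Z_{m+1}\le C\rho_n^{2m}E_n^d$. So, whether or not $E_n>\Lambda^{2km}$, we have $E_n\le C\rho_n^{4km}$.

At most $2k\rho_n$ times $t<n$ have $h_i>1/2$ for some $i\in[t',t]$. The other times contribute at most $C\rho_n$ to $R_n$, by \eqref{delay}. Thus $R_n\le C\rho_n^\nu$ with $\nu=4km+1$. Now \eqref{trace} gives $\rho_n\le C\log(n+\rho_n^\nu)$, which forces $\rho_n\le C\log n$.
\end{proof}

Lemma \ref{lem:energy} now gives $U_n=O(\log n)$. We need $o(\log n)$, and we get it by comparing $S_t$ with a deterministic matrix.

\begin{lemma}\label{lem:U}
For $\sqrt n\le t\le n$, $\;U_t\le C(\log n)^\tau$.
\end{lemma}
\begin{proof}
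Let $D_t=I+t\Gamma+\sum_{i<t}\phi_i^r\phi_i^{r\top}$. Over the times $i<t$, the first term of \eqref{decomp} has Gram matrix at most $Ct\Gamma$, by \eqref{omega}. The last term has Gram matrix at most $CR_nI$. Lemma \ref{lem:noise} gives $t\Gamma\preceq C\rho_nS_t$. Use \eqref{decomp} first to bound $\phi_i$ and then to bound $\phi_i^r$. With Lemma \ref{lem:polylog} we obtain
\begin{equation}\label{compare}
S_t\preceq C(\log n)^\nu D_t,\qquad D_t\preceq C(\log n)^\nu S_t\qquad(t\le n).
\end{equation}
Group the times $t$ according to the integer $m$ for which $2^m\le\det D_t<2^{m+1}$. Since $\Gamma\ne0$ and $\phi^r$ is bounded, $m$ is of order $\log t$. If $t_m$ is the first time in the group, then $D_{t_m}\preceq D_t\preceq2D_{t_m}$. Put $\Sigma^m=m^{-\nu-1}D_{t_m}$. For large $n$ and $\sqrt n\le t\le n$, \eqref{compare} gives $\Sigma^m\preceq S_t\preceq m^{2\nu+2}\Sigma^m$. Hence $\Sigma_t^m=\Sigma^m+\sum_{i<t}\phi_i\phi_i^\top$ satisfies
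$$
\Sigma_t^m\preceq2S_t,\qquad\log\frac{\det\Sigma_t^m}{\det\Sigma^m}\le\Lambda_m:=d\log(2m^{2\nu+2}).
$$
Apply Lemma \ref{lem:max} of the appendix with the deterministic matrix $\Sigma^m$, with $\Lambda=\Lambda_m$, and with level $m^\tau$. The probabilities are summable in $m$, because $\tau\mu/2>1$. By the Borel--Cantelli lemma, for large $n$ and each $j\le k$,
$$
\nor{M_t^j}_t^2\le2M_t^{j\top}(\Sigma_t^m)^{-1}M_t^j\le2m^\tau .
$$
The lemma follows from \eqref{normal}.
\end{proof}

\subsection{Stability and Excitation}

The number $\xi_t=c^\top\theta_t$ vanishes when $\theta_t$ is a multiple of $\theta$. It measures an error in the feedback law. We show that $\sqrt t\,\xi_t$ cannot stay near zero.

With $g_t=c^\top S_{t+1}^{-1}\phi_t$ we have $\xi_{t+1}-\xi_t=g_t(a_t+v_t)$. For $k\ge2$ the process $\xi_t$ need not be adapted, and $g_tv_t$ need not be a martingale difference. We therefore use the $\FF_t$-measurable variable
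$$
\bar\xi_t=\xi_{t'}+\sum_{i=t'}^{t-1}g_i\,\E[v_i|\FF_t],\qquad t\ge k .
$$
Let $\tilde F(z)=z^{k-1}F(1/z)$, a nonzero polynomial, and $\bar g_t=\tilde F(z)g_t$. Since $v_i$ is $\FF_t$-measurable for $i<t'$, we have $\bar\xi_t=\xi_0+\sum_{i<t'}g_ia_i+\sum_{i<t}g_i\E[v_i|\FF_t]$. Hence
\begin{equation}\label{xibar}
\bar\xi_{t+1}-\bar\xi_t=g_{t'}a_{t'}+\bar g_tw_{t+1}.
\end{equation}
Also $g_i^2\le\pi_ih_i$, so
\begin{equation}\label{xidiff}
|\bar\xi_t-\xi_{t'}|^2\le C\pi_{t'}\sum_{i=t'}^{t-1}\alpha_i .
\end{equation}
The proof of the next lemma is a discrete form of the usual bound on local time by Tanaka's formula.

\begin{lemma}\label{lem:occ}
There is $C$ such that, for each rational $\eta>0$ and all large $n\in\NN$,
$$
\sum_{k\le t<n}\min(t\bar g_t^2,1/t)\,1\{\sqrt t\,|\bar\xi_t|\le\eta/2\}\le C\eta\log n .
$$
\end{lemma}
\begin{proof}
By \eqref{rank1}, $g_t^2/(1-h_t)=\pi_t-\pi_{t+1}$. Summation by parts and Lemmas \ref{lem:noise} and \ref{lem:polylog} give
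$$
\sum_{t<n}\frac{(t+1)g_t^2}{1-h_t}\le\sum_{t<n}\pi_t\le C\log n .
$$
With Lemma \ref{lem:energy} and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{sums}
\sum_{k\le t<n}t\bar g_t^2\le C\log n,\qquad\sum_{k\le t<n}\sqrt t\,|g_{t'}a_{t'}|\le C\log n .
\end{equation}
Let $\Phi(x)=x^2/2$ for $|x|\le\eta$, and $\Phi(x)=\eta|x|-\eta^2/2$ otherwise. This function is convex, $\eta$-Lipschitz and increasing in $|x|$. Put $\zeta_t=\sqrt t\,\bar\xi_t$ and $\delta_t=\Phi(\zeta_t+\sqrt t\,\bar g_tw_{t+1})-\Phi(\zeta_t)$. By \eqref{xibar},
$$
\Phi(\zeta_{t+1})\ge\Phi(\sqrt t\,\bar\xi_{t+1})\ge\Phi(\zeta_t)+\delta_t-\eta\sqrt t\,|g_{t'}a_{t'}| .
$$
Since $c^\top\theta=0$, we have $\xi_{n'}^2\le\pi_{n'}U_{n'}$. So \eqref{xidiff} gives $\zeta_n^2\le Cn\pi_{n'}\rho_n\le C(\log n)^2$, and $\Phi(\zeta_n)\le C\eta\log n$. Summing the last display, we get
\begin{equation}\label{sumdelta}
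\sum_{k\le t<n}\delta_t\le C\eta\log n .
\end{equation}
The remainder $\Phi(\zeta+x)-\Phi(\zeta)-\Phi'(\zeta)x$ is nonnegative, and it is at least $\frac12\min(x^2,\eta^2/4)$ when $|\zeta|\le\eta/2$. Hence $\E[\delta_t|\FF_t]\ge0$. When $|\zeta_t|\le\eta/2$, we have
$$
\E[\delta_t|\FF_t]\ge\tfrac12\min(t\bar g_t^2,1/t)\,\E[\min(w_{t+1}^2,t\eta^2/4)|\FF_t]\ge\tfrac{\sigma^2}4\min(t\bar g_t^2,1/t),
$$
where the last step holds for $t$ large, by (A1). Finally, $|\delta_t|\le\eta\sqrt t\,|\bar g_tw_{t+1}|$. So by (M1) and \eqref{sums}, replacing $\delta_t$ by $\E[\delta_t|\FF_t]$ changes the sum in \eqref{sumdelta} by $o(\log n)$.
\end{proof}

\begin{lemma}\label{lem:info}
For large $n\in\NN$, $\;\lambda_n\ge(\log n)/C$.
\end{lemma}
\begin{proof}
All cells $J=[s,s+L)$ below lie in $[\sqrt n,n)$. The symbol $o(\cdot)$ refers to $n\to\infty$ in $\NN$, uniformly over these cells, with $M$ fixed.

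\medskip\noindent{\em Step 1. Each rich $M$-quiet cell contains a time $t\ge s+k$ with $|\bar g_t|\ge1/(Cs)$.}

By \eqref{trace} and Lemma \ref{lem:polylog}, $\tr S_s\le Cs$, so $\pi_s\ge1/(Cs)$. The matrices $S_t^{-1}$ decrease to a limit $\Omega\succeq0$. Since $\pi_n\to0$ along $\NN$, we have $\Omega c=0$. Therefore $x=S_s^{-1}c=(S_s^{-1}-\Omega)c$ satisfies
$$
|x|^2\le\nor{S_s^{-1}-\Omega}_{\rm op}\,\pi_s=o(\pi_s),\qquad|x\wedge\theta|\ge c^\top x=\pi_s .
$$
Apply $\tilde F(z)$ to \eqref{keytheta}, and use \eqref{rich}, \eqref{prod} and \eqref{delay}. This gives
$$
\pi_s\le C\max_{s+k\le t<s+L}|\tilde F(z)x^\top\phi_t|+C|x|\sqrt{M/s},
$$
and the last term is $o(\pi_s)$. For $t\in J$, \eqref{rank1} gives $S_s\succeq(1-M/s)S_{t+1}$, so $0\preceq S_s^{-1}-S_{t+1}^{-1}\preceq(2M/s)S_{t+1}^{-1}$. Hence
$$
|g_t-x^\top\phi_t|\le(2M/s)\sqrt{\pi_sh_t}=o(\pi_s).
$$
Thus $|\bar g_t|\ge\pi_s/C$ at the time where the maximum is attained.

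\medskip\noindent{\em Step 2. On many cells the feedback has an error of order $s^{-1/2}$ or more.}

Fix an integer $m\ge1/(1-\tau)$, and put $N_i=\lceil n^{1/2+i/(4m)}\rceil$ for $0\le i\le2m$. Fix $i<m$. The cells in $[N_{2i},N_{2i+1})$ have total weight $(1+o(1))(\log n)/(4mL)$. We discard three classes of cells, each carrying at most a tenth of this weight.
\begin{itemize}
\item The cells that are not rich. The bound follows from Lemma \ref{lem:rich} by partial summation.
\item The cells that are not $M$-quiet. Their weight is at most $C(\log n)/M$, and we fix $M$ large.
\item The remaining cells on which the time $t$ of Step 1 has $\sqrt t\,|\bar\xi_t|\le\eta/2$. By Lemma \ref{lem:occ} their weight is at most $C\eta\log n$, and we fix $\eta$ small.
\end{itemize}
Constants may now depend on $M$ and $\eta$. The retained cells have weight at least $(\log n)/C$. On each of them the algorithm is $\cvon$ stable with rate $C/s$. So \eqref{step} and \eqref{xidiff} give $|\bar\xi_t-\xi_s|^2\le C\pi_s/s=o(1/s)$. Consequently
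\begin{equation}\label{wrong}
|\theta_s\wedge\theta|\ge|\xi_s|\ge\frac{\eta}{4\sqrt s}.
\end{equation}

\medskip\noindent{\em Step 3. Each retained cell gives information in every direction.}

Let $x$ now be any unit vector. For $t\in J$ with $t\ge s+k$, \eqref{ce} and \eqref{freeze} give
$$
|\theta_s^\top\phi_t-r_t|=|(\theta_s-\theta_{t'})^\top\phi_t|\le C/s .
$$
So stability lets us freeze the feedback with an error much smaller than \eqref{wrong}. Apply \eqref{key} with $\hat x=\theta_s$, and then \eqref{rich}:
$$
|x\wedge\theta_s|^2\le C|\theta_s|^2\sum_{t\in J}(x^\top\phi_t)^2+C/s^2 .
$$
Any three pairs of polynomials satisfy $(\theta_s\wedge\theta)\,x+(\theta\wedge x)\,\theta_s+(x\wedge\theta_s)\,\theta=0$. One component of $x$ has norm at least $1/\sqrt2$, so \eqref{prod} gives
$$
|\theta_s\wedge\theta|\le C|\theta_s|\,|x\wedge\theta|+C|x\wedge\theta_s| .
$$
Combining the last two inequalities with \eqref{wrong}, we find for large $n$ that
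$$
\sum_{t\in J}(x^\top\phi_t)^2+|x\wedge\theta|^2\ge\frac1{Cs|\theta_s|^2}.
$$

\medskip\noindent{\em Step 4. Iteration.}

Sum this inequality over the retained cells, of which there are at most $N_{2i+1}$. Since $N_{2i+1}\rho_n/N_{2i+2}\to0$, Lemma \ref{lem:noise} gives $N_{2i+1}|x\wedge\theta|^2\le x^\top S_{N_{2i+2}}x$. Lemma \ref{lem:U} gives $|\theta_s|^2\le C(1+(\log n)^\tau/\lambda_{N_{2i}})$. As $x$ was arbitrary,
$$
\lambda_{N_{2i+2}}\ge\frac1C\min\big(\log n,\;(\log n)^{1-\tau}\lambda_{N_{2i}}\big).
$$
Start from $\lambda_{N_0}\ge\lambda_0>0$ and apply this for $i=0,\dots,m-1$. Since $m(1-\tau)\ge1$ and $N_{2m}=n$, the lemma follows.
\end{proof}

\subsection{Convergence of the Controller}\label{sec:conv}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{lem:U} and \ref{lem:info}, along any infinite tame set,
\begin{equation}\label{rate}
|\tth_n|^2\le U_n/\lambda_n\le C(\log n)^{\tau-1}\to0 .
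\end{equation}
We first show that $\NN_0=\{n:|b_n-b|\ge|b|/2\}$ is tame. For $n\in\NN_0$ we have $|b|/2\le|\iota^\top\tth_n|\le\sqrt{U_n}\,\nor\iota_n$. For $t<n$ we have $\nor{\phi_t}_n\le1$, and so
$$
\frac{|e_t|}{|b|}\nor\iota_n=\nor{\phi_t-\phi_t^-}_n\le1+\nor{\phi_t^-}_{t'} .
$$
Thus $|e_t|\le2\sqrt{U_n}\,(1+\nor{\phi_t^-}_{t'})$, which gives \eqref{tame} by Lemma \ref{lem:energy}. But \eqref{rate} cannot hold along $\NN_0$. So $\NN_0$ is finite, and (A3) gives $\inf_n|b_n|>0$.

From $\theta_{t'}^\top\phi_t=r_t=\theta^\top\phi_t^-$ we get $e_t=-(b/b_{t'})\,\tth_{t'}^\top\phi_t^-$. Hence $e_t^2\le CU_{t'}\nor{\phi_t^-}_{t'}^2$, and the set of all positive integers is tame. So \eqref{rate} and Lemmas \ref{lem:polylog}--\ref{lem:info} hold for all large $n$. Letting $\tau$ range over the rationals proves the third assertion.

By \eqref{decomp} and Lemma \ref{lem:noise},
$$
|e_t|\le\sqrt{U_{t'}}\,\nor{\phi_t^w}_{t'}+C|\tth_{t'}|\big(1+\max_{i\le t}|e_i|\big)=o(1)\big(1+\max_{i\le t}|e_i|\big).
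$$
So $(e_t)$ is bounded, and therefore $h_t\le2\nor{\phi_t^w}_{t'}^2+C/\lambda_t\to0$. Lemma \ref{lem:stab} now applies at all large times. With Lemma \ref{lem:energy} and $\rho_n=O(\log n)$, it gives the second assertion.

Mean square boundedness follows from \eqref{trace}. Optimality follows from $R_n=o(n)$ and from $n^{-1}\sum_{t<n}v_t^2\to\gamma_0$, which is a consequence of (M1) and (M2).
\end{proof}

\subsection{The Logarithm Law}\label{sec:log}

For $0\le j<k\le t$, let
$$
\kappa_{t,j}=\phi_t^\top S_{t-j+1}^{-1}\phi_{t-j}.
$$
This is the change in the prediction on sample $t$ caused by the update on sample $t-j$, per unit of residual. The term $\kappa_{t,0}=h_t$ is the one that governs $\beta_t$. With delay, the samples that share noise with sample $t$ contribute to the regret too. Ing \cite{Ing} obtained a related logarithm law for multistep prediction of stationary autoregressions, where there is no feedback.

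\begin{theorem}\label{loglaw}
Under the assumptions of Theorem \ref{main}, almost surely,
\begin{equation}\label{law1}
R_n=\sum_{k\le t<n}\Big(\gamma_0\kappa_{t,0}+2\sum_{j=1}^{k-1}\gamma_j\kappa_{t,j}\Big)+o(\log n).
\end{equation}
If $r=0$ and $f_1,\dots,f_m$ is an orthonormal basis of $\mathcal E=\{(x\wedge\theta)/T:x\in\R^d\}$, then
\begin{equation}\label{law2}
\lim_{n\to\infty}\frac{R_n}{\log n}=\sigma^2\sum_{i=1}^m|Ff_i|^2>0 .
\end{equation}
Suppose further that only the multiples of $\theta$ satisfy $x\wedge\theta=0$, and that $\deg T\le d-1$. Writing $T(z)=b\prod_i(1-\varpi_iz)$, the limit equals
\begin{equation}\label{law3}
(d-1)\gamma_0+2\sum_{j=1}^{k-1}\gamma_j\sum_i\varpi_i^{\,j}.
\end{equation}
\end{theorem}

\begin{proof}
Sums without limits run over $k\le t<n$, and $\approx$ means equality up to $o(\log n)$. We know that $h_t\to0$ and $\sum\alpha_t=O(\log n)$. Hence $\sum a_t^2$ and $\sum h_tv_t^2$ are $O(\log n)$, while $\sum h_ta_t^2\approx0$. Also $\kappa_{t,j}^2\le Ch_th_{t-j}$.

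By \eqref{delay}, $\sum(e_t-a_t)^2\approx0$, so $R_n\approx\sum a_t^2$. Sum \eqref{energy} with $x=S_t\tth_t$ and $\omega=v_t$. Since $U_n\approx0$ by Lemma \ref{lem:U}, and $\sum h_t|a_tv_t|\approx0$ by Cauchy--Schwarz,
$$
R_n\approx\sum h_tv_t^2-2\sum a_tv_t .
$$
By \eqref{rls}, $a_t=e_t-\sum_{j=1}^{k-1}\kappa_{t,j}(a_{t-j}+v_{t-j})$. The variable $e_t$ is $\FF_t$-measurable, so (M1), applied to each lag in $v_t$, gives $\sum e_tv_t\approx0$. Cauchy--Schwarz gives $\sum\kappa_{t,j}a_{t-j}v_t\approx0$. Therefore
$$
R_n\approx\sum\kappa_{t,0}v_t^2+2\sum_{j=1}^{k-1}\sum\kappa_{t,j}v_{t-j}v_t .
$$
Expand $v_{t-j}v_t$ into products $w_{t+i}w_{t+l}$ with $i\le l$. Each has $l\ge1$, and $\kappa_{t,j}$ is $\FF_t$-measurable. If $i<l$, then $\kappa_{t,j}^2w_{t+i}^2\le C(\alpha_t+\alpha_{t-j})$, so by (M1) these products contribute $o(\log n)$. If $i=l$, then (M2) lets us replace $w_{t+l}^2$ by $\sigma^2$. This proves \eqref{law1}.

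Now let $r=0$, and note that $m=\operatorname{rank}\Gamma\geq 1$. By \eqref{decomp}, $\sum|\phi_t-\phi_t^w|^2=O(\log n)$. Truncating the filters and using (M1) and (M2) gives $n^{-1}\sum\phi_t^w\phi_{t-j}^{w\top}\to\Gamma_j$. Hence $S_n/n\to\Gamma$ and, by partial summation,
\begin{equation}\label{logavg}
\sum t^{-1}\phi_t^{w\top}\Gamma^+\phi_{t-j}^w\approx\tr(\Gamma^+\Gamma_j)\log n,
\end{equation}
where $\Gamma^+$ is the pseudoinverse. On the kernel of $\Gamma$ the quadratic form $S_n$ is $O(\log n)$. So Hadamard's inequality gives $\sum h_t\le\rho_n\le(m+o(1))\log n$.

Fix $j$. Since $S_t^{-1}\to0$, replacing $\phi$ by $\phi^w$ in the two outer factors of $\kappa_{t,j}$ changes $\sum\kappa_{t,j}$ by $o(\log n)$. For the same reason, and since $h_t\to0$,
$$
\sum\nor{\phi_{t-i}^w}_{t-j+1}^2\le(m+o(1))\log n\qquad\text{for }i\in\{0,j\}.
$$
Fix $\epsilon\in(0,1)$. As $S_t/t\to\Gamma$, the matrix $Z_t=S_{t-j+1}^{-1}-(1-\epsilon)\Gamma^+/t$ is positive semidefinite for large $t$. By the last display and the lag zero case of \eqref{logavg},
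$$
\sum\phi_{t-i}^{w\top}Z_t\phi_{t-i}^w\le(\epsilon m+o(1))\log n\qquad\text{for }i\in\{0,j\}.
$$
By Cauchy--Schwarz the same bound holds for $|\sum\phi_t^{w\top}Z_t\phi_{t-j}^w|$. Letting $\epsilon\to0$ and using \eqref{logavg}, we get
$$
\frac1{\log n}\sum\kappa_{t,j}\to\tr(\Gamma^+\Gamma_j)=\sum_{i=1}^m\langle f_i,z^jf_i\rangle .
$$
Since $\sigma^2|Ff|^2=\gamma_0|f|^2+2\sum_{j\ge1}\gamma_j\langle f,z^jf\rangle$, formula \eqref{law2} follows from \eqref{law1}.

Under the last assumptions $m=d-1$, so $\mathcal E$ consists of all $W/T$ with $\deg W\le d-2$. The adjoint of multiplication by $z$ is $f\mapsto(f-f(0))/z$. It preserves $\mathcal E$, acting on numerators by $W\mapsto(W-W(0)T/b)/z$. This is a companion matrix whose nonzero eigenvalues are the $\varpi_i$. The sum $\sum_i\langle f_i,z^jf_i\rangle$ is the trace of its $j$th power, and \eqref{law3} follows.
\end{proof}

For $k=1$, \eqref{law3} is $(d-1)\sigma^2$, which only counts parameters. For $k\ge2$ the closed loop poles $\varpi_i$ enter.

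\begin{ex}
Consider minimum variance regulation of $y_t=ay_{t-1}+b(u_{t-2}-\varpi u_{t-3})+w_t$, with $ab\ne0$ and $|\varpi|<1$. Here $k=2$, $F=1+az$ and $G=a^2$. With $p=1$ and $q=3$, all four estimates are consistent, and
$$
R_n/\log n\to\sigma^2\big(3(1+a^2)+2a\varpi\big).
$$
\end{ex}

\appendix

\section{Remarks on the Assumptions}\label{app:ass}

\begin{itemize}
\item Suppose $b_0\neq0$ and the law of $w_{t+1}$ given $\FF_t$ has no atoms. Given $\FF_{t+k-1}$, the estimate $b_{t+1}$ is an affine function of $w_{t+k}$, with slope $\iota^\top S_{t+1}^{-1}\phi_t$. If the slope is zero, then $b_{t+1}=b_t$. Otherwise $b_{t+1}\neq0$ almost surely. So (A3) holds by induction. Arguments of this kind go back to \cite{MC}.

\item The orders $p,q$ may be too large, and $A,B$ may have common factors. Hence the theorems cover autoregressive disturbances $w_t/D(z)$, where $D(0)=1$ and $D$ has no zero in $|z|\le1$: multiply \eqref{plant} by $D$. They do not cover an unknown moving average disturbance in \eqref{plant}, for which \eqref{pred} fails.

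\item By Remark \ref{rem:conflict} and \eqref{law2}, the orders of $R_n$ and $\lambda_n$ in Theorem \ref{main} are both attained when $r=0$. We do not claim that the rate for $|\theta_n-\theta|$ is sharp.
\end{itemize}

\section{Martingale Lemmas}\label{app:mart}

We use two standard consequences of the local martingale convergence theorem \cite{Chow}; see also \cite{LW}.
\begin{itemize}
\item[(M1)] Let $X_{t+1}$ be $\mathcal G_{t+1}$-measurable for a filtration $(\mathcal G_t)$. Suppose that, given $\mathcal G_t$, it has mean zero and variance at most $s_t^2<\infty$. Then $\sum_{t<n}X_{t+1}=o(\sum_{t<n}s_t^2)+O(1)$ almost surely.
\item[(M2)] Assume (A1), let $j\ge1$, and let $x_t$ be $\FF_{t+j-1}$-measurable with $\sup_t|x_t|<\infty$ almost surely. Then $\sum_{t<n}x_t(w_{t+j}^2-\sigma^2)=o(\sum_{t<n}|x_t|)+O(1)$ almost surely.
\end{itemize}

The last lemma is a maximal inequality for an almost supermartingale in the sense of Robbins and Siegmund \cite{RS}.

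\begin{lemma}\label{lem:max}
Let $1\le j\le k$, and let $\Sigma_0$ be deterministic and positive definite. Put $\Sigma_t=\Sigma_0+\sum_{i<t}\phi_i\phi_i^\top$ and $W_t=M_t^{j\top}\Sigma_t^{-1}M_t^j$. For $\Lambda\ge1$ and $y>0$,
$$
\P\Big(W_t\ge y\ \text{ and }\ \log\frac{\det\Sigma_t}{\det\Sigma_0}\le\Lambda\ \text{ for some }t\Big)\le C_0(\Lambda/y)^{\mu/2},
$$
where $C_0$ depends only on the constants in (A1).
\end{lemma}
\begin{proof}
Let $\Psi(x)=(\Lambda+|x|^2)^{\mu/2}$. Its Hessian has norm at most $\mu^2(\Lambda+|x|^2)^{\mu/2-1}$. Put $x=\Sigma_{t+1}^{-1/2}M_t^j$, $\varphi_t=\Sigma_{t+1}^{-1/2}\phi_t$ and $w=w_{t+j}$. The two vectors are $\FF_{t+j-1}$-measurable, with $|x|^2\le W_t$ and $|\varphi_t|\le1$. Also $W_{t+1}=|x+\varphi_tw|^2$.

For $0\le s\le1$ we have $\Lambda+|x+s\varphi_tw|^2\le2(\Lambda+|x|^2)(1+w^2)$. So Taylor's formula and (A1) give
$$
\E[(\Lambda+W_{t+1})^{\mu/2}|\FF_{t+j-1}]\le(\Lambda+W_t)^{\mu/2}\big(1+C_1|\varphi_t|^2/\Lambda\big),
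$$
with $C_1$ deterministic. Hence $(\Lambda+W_t)^{\mu/2}\exp(-C_1\sum_{i<t}|\varphi_i|^2/\Lambda)$ is a nonnegative supermartingale starting at $\Lambda^{\mu/2}$. Since $\sum_{i<t}|\varphi_i|^2\le\log(\det\Sigma_t/\det\Sigma_0)$, it reaches $e^{-C_1}y^{\mu/2}$ on the event in question. The maximal inequality for nonnegative supermartingales gives the bound with $C_0=e^{C_1}$.
\end{proof}

\end{document}
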